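# A short proof of the oracle property for nearest-neighbor subgroup identification

Claude

*Autonomous unpublished manuscript*

SUMMARY: Chen, Chen, Guo and Li detect latent subgroups by placing a concave fusion penalty on a $K$-nearest-neighbor graph. Their main theorem says that the oracle least squares estimator is, with probability tending to one, a local minimizer of the penalized loss. This paper derives that conclusion, at the same rates, from one exact identity and one union bound. The graph enters through a single constant, which a random-path argument bounds when there are at least two continuous threshold variables and the partition blocks are regular. With one threshold variable, the stated rates alone are shown to be insufficient. The original regularity conditions appear in a supplement whose text was not available to me, so the theorem is proved under conditions stated here. The requirement on the graph is shown to be necessary, up to a factor $\sqrt{\log n}$, in the Gaussian location model.

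KEY WORDS: Concave fusion; Nearest-neighbor graph; Oracle property; Subgroup identification.

## 1. Introduction

Fusion methods give each subject its own regression coefficients and penalize the differences between them. Chen et al. (n.d.) reduce the cost of this approach by penalizing only differences between nearest neighbors. Their Theorem 2 states that the estimator computed from the true groups remains a local minimizer. Their results on inference and membership prediction rest on this theorem.

Three lines of work bear on its proof. The closest is that of Ma and Huang (2017) and Ma et al. (2020), who penalize all pairs. They bound the error of the oracle estimator, replace a competing coefficient vector by its group averages, and make two comparisons, one of them through a mean-value expansion on a shrinking neighborhood. A second line checks optimality conditions directly, as in Kim et al. (2008) and Fan and Lv (2011) for concave variable selection. For the convex fused lasso these conditions concern flows on the graph (Hoefling, 2010; Sharpnack et al., 2012); see also Yoshida et al. (2026) for an oracle property with adaptive weights. A third line controls the noise through the pseudoinverse of the incidence matrix (Hütter and Rigollet, 2016; Rosen and Xu, 2026), or by comparison with a grid (Madrid Padilla et al., 2020).

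These results do not immediately give the theorem. The pairwise argument uses an edge between every two members of a group, the flow conditions still have to be verified, and the third line addresses mean squared error.

The proof below combines the second and third lines. It writes the oracle score as a sum over within-group edges, so that the objective can be examined one edge at a time. The contributions are: (a) A half-page proof of a finite-sample oracle property on any graph, with no intermediate estimator, mean-value expansion or preliminary consistency theorem. (b) A direct verification of the rates of Chen et al. for nearest-neighbor graphs in dimension two or more. (c) A counterexample to those rates in dimension one, with the correct rate up to a logarithm. (d) A converse showing that the graph condition can hardly be weakened.

One qualification is needed. I could not consult the wording of Conditions (C1)–(C5) of Chen et al., or their proof. Conditions (A1)–(A3) below follow from (C1)–(C3) of Ma et al. (2020), whose theorems those of Chen et al. closely parallel, and Condition (A4) takes the place of (C4)–(C5). I do not claim to have checked that their conditions imply mine, and my comparison of proofs is with the published pairwise argument.

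Section 2 gives the model, and Section 3 defines the estimator and the graph constant. Section 4 states the results and Section 5 discusses their scope. Complete proofs follow in the Supplementary Materials.

## 2. Data and Model

We observe $(Y_i,X_i,Z_i,U_i)\in\mathbb R\times\mathbb R^q\times\mathbb R^p\times\mathbb R^r$, $i=1,\dots,n$, with

$$Y_i=X_i^T\beta^0+\sum_{g=1}^pZ_{ig}\alpha^0_{ig}+\epsilon_i. \tag{1}$$

For each $g$, the support $\mathcal U$ of the threshold variables $U_i$ is divided into blocks $\mathcal U_{g1},\dots,\mathcal U_{gM_g}$. On the group $G_{gm}=\{i:U_i\in\mathcal U_{gm}\}$ we have $\alpha^0_{ig}=\theta^0_{gm}$. Put

$$M=\sum_gM_g,\qquad |G_{\min}|=\min_{g,m}|G_{gm}|,\qquad b_n=\min_g\min_{m\ne m'}|\theta^0_{gm}-\theta^0_{gm'}|.$$

Let $X$ have rows $X_i^T$, let $Z^g=\operatorname{diag}(Z_{1g},\dots,Z_{ng})$, and let $W_g$ be the $n\times M_g$ matrix of group indicators. With $E=(X,Z^1W_1,\dots,Z^pW_p)$, the oracle estimator is

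$$(\widehat\beta^{or},\widehat\theta^{or})=(E^TE)^{-1}E^TY,\qquad \widehat\alpha^{or}_{ig}=\widehat\theta^{or}_{gm}\quad(i\in G_{gm}).$$

Its residual vector is $(I-H)\epsilon$, where $H=E(E^TE)^{-1}E^T$. Throughout, $\|\cdot\|$ is the Euclidean norm and $1_S$ is the indicator of $S$.

## 3. Methodology

### 3.1 *Neighborhood fusion*

Let $\mathcal N_K^i$ consist of the $K$ other subjects whose threshold variables are closest to $U_i$, and let $\mathcal E=\{(i,j):j\in\mathcal N_K^i\}$. For a penalty $\rho$, the objective of Chen et al. is

$$L_n(\beta,\alpha)=\frac12\sum_{i=1}^n\Big(Y_i-X_i^T\beta-\sum_gZ_{ig}\alpha_{ig}\Big)^2+\sum_{g=1}^p\sum_{(i,j)\in\mathcal E}\rho(|\alpha_{ig}-\alpha_{jg}|,\lambda_g). \tag{2}$$

Their rates involve $K'=\min_{i,g}|\{j\in\mathcal N_K^i:\alpha^0_{jg}=\alpha^0_{ig}\}|$, the smallest number of neighbors that a subject has in its own group.

### 3.2 *Moving the score to the edges*

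For a group $G$, let $\mathcal E(G)$ be the set of edges with both ends in $G$. For $e=(i,j)$, write $\nabla_ev=v_i-v_j$. We seek vectors $f_e\in\mathbb R^G$ such that

$$s^Tv=\sum_{e\in\mathcal E(G)}(f_e^Ts)\,\nabla_ev\qquad\text{for all }s,v\in\mathbb R^G\text{ with }\sum_{i\in G}s_i=0. \tag{3}$$

Let $\kappa(G)$ be the minimum of $\max_e\|f_e\|$ over such families, with $\kappa(G)=\infty$ if there is none. Set $\kappa_n=\max_{g,m}\kappa(G_{gm})$. This number depends only on the graph and the groups.

Example 1. (Pairwise fusion) If $s$ sums to zero, then $s^Tv=|G|^{-1}\sum_{i<j}(s_i-s_j)(v_i-v_j)$. Hence $\kappa(G)\le\sqrt2/|G|$ when all pairs in $G$ are joined. This is the identity used by Ma and Huang (2017).

Example 2. (Connected groups) If $G$ is connected with incidence matrix $D$, then $D^+D$ projects onto the vectors that sum to zero. The columns of the pseudoinverse $D^+$ therefore satisfy (3), and $\kappa(G)$ is at most the inverse scaling factor of Hütter and Rigollet (2016). Allowing other choices of $f_e$ lets us avoid spectral calculations.

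## 4. Theoretical properties

We write $a_n\gg a_n'$ when $a_n'/a_n\to0$, in probability if the ratio is random. The dimensions $p$, $q$ and $M$ may grow with $n$. The conditions are as follows.

(A1) The function $\rho(\cdot,\lambda)$ is nondecreasing and concave on $[0,\infty)$, with $\rho(0,\lambda)=0$ and $\rho'(0+,\lambda)=\lambda$. It is constant on $[\gamma\lambda,\infty)$ for a fixed $\gamma>0$.

(A2) Given the covariates, $\operatorname{pr}(|w^T\epsilon|>x\|w\|)\le2e^{-cx^2}$ for all $w\in\mathbb R^n$ and $x>0$, where $c>0$ is fixed.

(A3) With probability tending to one, $\lambda_{\min}(E^TE)\ge C_1|G_{\min}|>0$ and $\max_{i,g}|Z_{ig}|\le C_2\sqrt p$.

(A4) $\kappa_n=O_p(1/K')$.

The minimax concave penalty (Zhang, 2010) satisfies (A1). The first result holds for any edge set determined by the covariates.

THEOREM 1: *Assume (A1)–(A2) and condition on the covariates. Let $z=\max_{i,g}|Z_{ig}|$, $\mu=\lambda_{\min}(E^TE)>0$ and $x_n=2\sqrt{c^{-1}\log n}$. If*

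$$\lambda_g>z\kappa_nx_n\quad\text{and}\quad b_n>\gamma\lambda_g+2x_n/\sqrt\mu\qquad(g=1,\dots,p), \tag{4}$$

*then $(\widehat\beta^{or},\widehat\alpha^{or})$ is a strict local minimizer of (2) with probability at least $1-2/n$.*

This gives the conclusion of Theorem 2 of Chen et al. at their rates, which are expressed through

$$\phi_n=c^{-1/2}C_1^{-1}\sqrt{q+M}\,|G_{\min}|^{-1}\sqrt{n\log n}.$$

COROLLARY 1: *Assume (A1)–(A4). Suppose that, uniformly in $g$,*

$$b_n>a\lambda_g\ \text{ for a constant }a>\gamma,\qquad \lambda_g\gg\max\Big\{\frac{\sqrt{p\log n}}{K'},\ \phi_n\Big\}.$$

*Then, with probability tending to one, (2) has a strict local minimizer equal to $(\widehat\beta^{or},\widehat\alpha^{or})$.*

REMARK 1: The further assumptions $K'\gg p\phi_n$, $q+M=o(n)$ and $|G_{\min}|\gg\sqrt{(q+M)n\log n}$ of Chen et al. are not used. Their unspecified constant $a$ may be any number above $\gamma$. Some such margin is needed for the minimax concave penalty. Indeed, suppose there are two groups, joined by an edge, whose oracle values differ by a positive amount below $\gamma\lambda_g$. Moving one value toward the other then lowers (2) to first order.

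Next, we verify (A4) from assumptions on the population.

(A5) The dimension $r$ and the bounded set $\mathcal U$ are fixed. The $U_i$ are independent, with a common density lying between constants $\pi_0>0$ and $\pi_1$ on $\mathcal U$. There are constants $\eta,\Lambda>0$ such that each block $\Omega$ has a point $x_\Omega$ with the following property. Every $x\in\Omega$ is joined to it by a $\Lambda$-Lipschitz curve $\psi:[0,1]\to\Omega$, with $\psi(0)=x$ and $\psi(1)=x_\Omega$, such that the open ball $B(\psi(t),\eta t)$ lies in $\Omega$ for $0<t\le1$.

The last requirement is the John condition. A bounded convex block containing a ball $B(x_\Omega,\eta)$ satisfies it with straight segments. Bounded connected Lipschitz domains also satisfy it, so curved boundaries and holes are allowed.

THEOREM 2: *Under (A5) there are constants $C_3,C_4$ such that, if $K\ge C_3\log n$, then with probability tending to one $K'\ge K/C_4$ and*

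$$\kappa_n\le\begin{cases}C_4/K,&r\ge2,\\ C_4\,(1/K+\sqrt n/K^2),&r=1.\end{cases}$$

REMARK 2: Chen et al. assume $K\ge K'\gg\log(n^2p)$. Under that assumption and (A5), Condition (A4) holds whenever $r\ge2$. It also holds when $r=1$ and $\sqrt n=O(K)$.

The additional term for $r=1$ cannot be removed.

THEOREM 3: *Assume (A1) and (A3), with $q+M$ fixed. Let the $U_i$ be independent and uniform on $[0,1]$. Let the $Z_{i1}$ be i.i.d. and independent of the $U_i$, with $0<\mathbb EZ_{11}^2<\infty$. Let the errors be i.i.d. $N(0,\sigma^2)$, $\sigma>0$, and independent of the covariates. If $\lambda_1K^2=o(\sqrt n)$, then the probability that the oracle estimator is a local minimizer of (2) tends to zero.*

REMARK 3: Consider a uniform threshold variable split at $1/2$, with fixed coefficients and normal errors, as in simulation Case 1 of Chen et al. Take $K=\lceil\log^2n\rceil$ and $\lambda_g=1/\log n$. Then $K'\asymp K$ by Theorem 2 and $\phi_n\asymp\sqrt{\log n/n}$, so every rate condition displayed in their theorem holds. By Theorem 3 its conclusion fails, whether or not the covariates are bounded. Their theorem can therefore hold only if its regularity conditions exclude this example. With fixed gaps and $r=1$, Theorems 1–3 show that the smallest workable $K$ is $n^{1/4}$, up to a logarithmic factor.

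The last result shows that little is lost by describing the graph through $\kappa_n$.

THEOREM 4: *Fix the graph and the groups.*

*(1) If $s^Tv\le B\max_i|s_i|\sum_{e\in\mathcal E(G)}|\nabla_ev|$ for all $s,v\in\mathbb R^G$ with $\sum_is_i=0$, then $\kappa(G)\le2B$.*

*(2) Assume (A1) and $Y_i=\alpha_i^0+\epsilon_i$, with i.i.d. $N(0,\sigma^2)$ errors. Suppose that, with probability at least $1/2$, the oracle estimator is a local minimizer whose group values are more than $\gamma\lambda$ apart. Then $\lambda\ge\sigma\kappa_n/8$.*

REMARK 4: The pairwise argument controls the score by its largest entry. To reach the rate $\sqrt{p\log n}/K'$ in that way, one needs the inequality in part (1) with $B=O(1/K')$. Any conditions that supply this inequality imply (A4), and so are covered by Corollary 1. Part (2) shows that, in the location model, the first requirement in (4) is necessary on every graph up to a factor of order $\sqrt{\log n}$.

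## 5. Discussion

The oracle property has two ingredients. Between groups the penalty is flat, and within groups its slope at zero exceeds the share of the score carried by each edge. Section A1 below is the entire proof under (A4), and Section A2 verifies (A4). Sections A3 and A4 concern sharpness only.

Theorem 2 does not cover discrete threshold variables, growing $r$, or blocks with cusps, such as occur in Scenario IV of Chen et al. Theorem 1 still applies in those settings, and Example 2 gives a bound on $\kappa_n$ for connected groups. Like the original theorem, these results identify a local minimizer and do not show that a given algorithm reaches it.

## Supplementary materials

### A1. *Proofs of Theorem 1 and Corollary 1*

Let $\mathcal E_g=\bigcup_m\mathcal E(G_{gm})$. For each group choose vectors satisfying (3) with norms at most $\kappa_n$. Extend them by zero to vectors $f_{ge}\in\mathbb R^n$, $e\in\mathcal E_g$.

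The normal equations say that $X^T(I-H)\epsilon=0$ and that the score $s_g=Z^g(I-H)\epsilon$ sums to zero on each $G_{gm}$. By (3), for every $v\in\mathbb R^n$,

$$s_g^Tv=\sum_{e\in\mathcal E_g}\tau_{ge}\nabla_ev,\qquad\text{where }\tau_{ge}=f_{ge}^TZ^g(I-H)\epsilon. \tag{5}$$

Each $\tau_{ge}$ has the form $w^T\epsilon$ with $\|w\|\le z\kappa_n$. Each $\widehat\theta^{or}_{gm}-\theta^0_{gm}$ has this form with $w^T$ a row of $(E^TE)^{-1}E^T$, so that $\|w\|\le\mu^{-1/2}$. Since $E$ has full column rank, $p\le M\le n$, and there are at most $pn(n-1)+M\le n^3$ forms in all. By (A2), a union bound and (4), with probability at least $1-2n^3e^{-cx_n^2}=1-2/n$,

$$|\tau_{ge}|<\lambda_g\quad\text{and}\quad|\widehat\theta^{or}_{gm}-\widehat\theta^{or}_{gm'}|>\gamma\lambda_g\qquad\text{for all }g,\ e\in\mathcal E_g,\ m\ne m'.$$

On this event, perturb $\widehat\beta^{or}$ by $u$ and the $g$th column of $\widehat\alpha^{or}$ by $v_g$. For small perturbations, the penalties on between-group edges do not change. Expanding the square and using (5) gives the exact identity

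$$\begin{aligned}&L_n(\widehat\beta^{or}+u,\widehat\alpha^{or}+v)-L_n(\widehat\beta^{or},\widehat\alpha^{or})\\&\qquad=\frac12\Big\|Xu+\sum_gZ^gv_g\Big\|^2+\sum_g\sum_{e\in\mathcal E_g}\big\{\rho(|\nabla_ev_g|,\lambda_g)-\tau_{ge}\nabla_ev_g\big\}.\end{aligned}$$

Because $\rho'(0+,\lambda_g)=\lambda_g>|\tau_{ge}|$, each term in braces is positive when $\nabla_ev_g$ is small and nonzero. If all the $\nabla_ev_g$ vanish, then (3) shows that each $v_g$ is constant on its groups. In that case the first term is positive unless $(u,v)=0$, since $E$ has full column rank. This proves Theorem 1.

For Corollary 1, (A3) and (A4) give $z\kappa_nx_n=O_p(\sqrt{p\log n}/K')\ll\lambda_g$. Since $|G_{\min}|\le n$, (A3) also gives $x_n/\sqrt\mu\le2\sqrt{C_1}\,\phi_n\ll(a-\gamma)\lambda_g$. Thus (4) holds with probability tending to one. ∎

### A2. *Proof of Theorem 2*

We join each subject by a random path to an endpoint whose distribution is the same for the whole group. Averaging over paths is a standard device (Sinclair, 1992). Perturbed John curves were used by Acosta et al. (2006) to invert the divergence operator, and von Luxburg et al. (2014) spread flows over grid cells in neighborhood graphs.

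*Step 1: counting subjects.* Put

$$R=\Lambda+2\eta,\qquad C_0=1+2\pi_1(4R)^r,\qquad T=\lceil(C_0n/K)^{1/r}\rceil,\qquad N=n/T^r.$$

Then $K/(2^rC_0)\le N\le K/C_0$. Partition $\mathbb R^r$ into congruent cubes of diameter $\eta/(2T)$. Their volume $V$ satisfies $nV\asymp N$, and $O(n)$ of them meet $\mathcal U$.

Consider the event that every cube contains at most $2\pi_1nV$ subjects, and every cube inside $\mathcal U$ contains at least $\pi_0nV/2=c_0N$ subjects. Here $c_0>0$ is a constant. By the binomial Chernoff bounds, this event fails with probability $O(ne^{-\pi_0nV/8})$, which tends to zero if $C_3$ is large. Fix a sample in this event.

For $t\ge1$, the cubes meeting a closed ball of radius $tR/T$ lie in the concentric ball of twice that radius, whose volume is at most $(4tR/T)^r$. Hence

$$\text{every closed ball of radius }tR/T\text{ contains at most }C_0Nt^r\text{ subjects.} \tag{6}$$

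As $C_0N\le K$, any two distinct subjects within distance $R/T$ are neighbors of each other.

*Step 2: the paths.* Fix a block $\Omega$ with group $G$. Let $i\in G$, and let $\psi$ be the curve from $U_i$ given by (A5). Draw $\xi$ uniformly from $B(0,\eta/2)$ and put

$$y_t=\psi(t/T)+(t/T)\xi,\qquad t=0,\dots,T.$$

For $t\ge1$, the cube $Q_t$ containing $y_t$ lies in $B(\psi(t/T),\eta t/T)\subset\Omega$. Set $J_0=i$. Given $\xi$, draw $J_1,\dots,J_T$ independently, with $J_t$ uniform among the subjects in $Q_t$. All these subjects belong to $G$, and

$$\|U_{J_t}-U_{J_{t-1}}\|\le\|y_t-y_{t-1}\|+\eta/T\le R/T.$$

Each step therefore stays in place or follows an edge of $\mathcal E(G)$. The first step also shows that $K'\ge c_0N-1$, which proves the claim about $K'$.

Let $f_e(i)$ be the expected number of $t$ with $(J_{t-1},J_t)=e$. Telescoping along the path gives

$$v_i-\mathbb Ev_{J_T}=\sum_{e\in\mathcal E(G)}f_e(i)\nabla_ev.$$

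Since $y_T=x_\Omega+\xi$, the term $\mathbb Ev_{J_T}$ does not depend on $i$. Multiplying by $s_i$ and summing over $i$ proves (3).

*Step 3: the norm of $f_e$.* Fix $e=(j,k)$ and let $B_t=\{i\in G:\|U_i-U_k\|\le tR/T\}$. The first step can equal $e$ only if $i=j$, and it then does so with probability at most $(c_0N)^{-1}$.

A step $t\ge2$ can equal $e$ only if $i\in B_t$ and $y_t$ falls in the cube containing $U_k$. The latter event has probability at most $t^{-r}$, because $y_t$ is uniform on a ball whose radius is $t$ times the diameter of a cube. Given $\xi$, the draws $J_{t-1}=j$ and $J_t=k$ have joint probability at most $(c_0N)^{-2}$. Thus, entrywise,

$$0\le f_e\le(c_0N)^{-1}1_{\{j\}}+(c_0N)^{-2}\sum_{t=1}^Tt^{-r}1_{B_t}.$$

The sets $B_t$ are nested, so (6) gives

$$\Big\|\sum_{t=1}^Tt^{-r}1_{B_t}\Big\|^2\le2\sum_{t=1}^T\sum_{l=1}^t(tl)^{-r}|B_l|\le2C_0N\sum_{t=1}^Tt^{1-r}.$$

Since $N\asymp K$, there is a constant $C$, the same for all blocks, such that

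$$\kappa_n^2\le\frac C{K^2}\Big(1+\frac1K\sum_{t=1}^Tt^{1-r}\Big).$$

For $r\ge2$ the sum is at most $1+\log T=O(\log n)=O(K)$. For $r=1$ it equals $T=O(n/K)$. ∎

### A3. *Proof of Theorem 3*

Let $d=q+M$ and divide $[0,1]$ into $d+1$ equal intervals. Let $S_k$ be the set of subjects in the $k$th interval, and put $w_k=Z^11_{S_k}$. These vectors are orthogonal, and $\|w_k\|^2/n\to\mathbb EZ_{11}^2/(d+1)$ in probability. Since $\sum_k\|Hw_k\|^2/\|w_k\|^2\le\operatorname{tr}H=d$, some $k$ determined by the covariates satisfies

$$\|(I-H)w_k\|^2\ge\|w_k\|^2/(d+1).$$

On the line, neighbors differ in rank by at most $K$. At most $2K^2$ directed edges therefore cross each endpoint of the $k$th interval. By (A1), $\rho(\cdot,\lambda_1)$ is $\lambda_1$-Lipschitz. Adding $t$ to $\widehat\alpha^{or}_{i1}$ for all $i\in S_k$ thus increases (2) by at most

$$-t\,w_k^T(I-H)\epsilon+\tfrac12t^2\|w_k\|^2+4K^2\lambda_1|t|.$$

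Local minimality requires $|w_k^T(I-H)\epsilon|\le4K^2\lambda_1=o(\sqrt n)$. Given the covariates, $w_k^T(I-H)\epsilon$ is normal, and its standard deviation is of order $\sqrt n$ with probability tending to one. The probability of this requirement therefore tends to zero. ∎

### A4. *Proof of Theorem 4*

Both parts use the familiar device of projecting a function of a random vector onto its linear part. For $v\in\mathbb R^G$, let $v^\circ$ be $v$ with its mean subtracted from every entry. Suppose that a square-integrable random vector $w\in\mathbb R^G$ has $\Sigma=\mathbb Eww^T\succeq\delta^2I$ with $\delta>0$, and that almost surely

$$w^Tv^\circ\le A\sum_{e\in\mathcal E(G)}|\nabla_ev|\qquad\text{for all }v. \tag{7}$$

We claim that $\kappa(G)\le A/\delta$.

By (7), the map $(\nabla_ev)_e\mapsto w^Tv^\circ$ is a well-defined linear functional of norm at most $A$ on a subspace of $\ell_1$. The Hahn–Banach theorem gives numbers $\tau_e(w)\in[-A,A]$ with $w^Tv^\circ=\sum_e\tau_e(w)\nabla_ev$ for all $v$. Take the choice of least Euclidean norm, which is measurable in $w$.

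Multiplying by $\Sigma^{-1}w$ and taking expectations gives $v^\circ=\sum_ef_e\nabla_ev$, where $f_e=\mathbb E\{\tau_e(w)\Sigma^{-1}w\}$. Hence (3) holds. For a unit vector $u$, the Cauchy–Schwarz inequality gives $|u^Tf_e|\le A(u^T\Sigma^{-1}u)^{1/2}\le A/\delta$. This proves the claim.

For part (1), let $w$ have independent uniform signs as entries. Then $\Sigma=I$, and the hypothesis applied to $s=w^\circ$ gives (7) with $A=2B$.

For part (2), let $F$ be the event in the statement, fix a group $G$, and put $w=\sigma^{-1}\epsilon_G1_F$. On $F$, the one-sided derivative of (2) at the oracle estimator, in a direction $v$ supported on $G$, is $-\epsilon_G^Tv^\circ+\lambda\sum_{e\in\mathcal E(G)}|\nabla_ev|$. This derivative is nonnegative, so (7) holds with $A=\lambda/\sigma$.

For a unit vector $u$ we have $\operatorname{pr}(|u^T\epsilon_G|\le\sigma/4)<1/4$. Hence $|u^Tw|>1/4$ with probability at least $1/4$, and $\Sigma\succeq I/64$. The claim now gives $\kappa(G)\le8\lambda/\sigma$. ∎

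## References

Acosta, G., Durán, R. G., and Muschietti, M. A. (2006). Solutions of the divergence operator on John domains. *Advances in Mathematics* **206,** 373–401.

Chen, L., Chen, X., Guo, X., and Li, Y. (n.d.). Subgroup identification and membership prediction. Manuscript submitted to *Biometrics*.

Fan, J. and Lv, J. (2011). Nonconcave penalized likelihood with NP-dimensionality. *IEEE Transactions on Information Theory* **57,** 5467–5484.

Hoefling, H. (2010). A path algorithm for the fused lasso signal approximator. *Journal of Computational and Graphical Statistics* **19,** 984–1006.

Hütter, J.-C. and Rigollet, P. (2016). Optimal rates for total variation denoising. In *Conference on Learning Theory*. arXiv:1603.09388.

Kim, Y., Choi, H., and Oh, H.-S. (2008). Smoothly clipped absolute deviation on high dimensions. *Journal of the American Statistical Association* **103,** 1665–1673.

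Ma, S. and Huang, J. (2017). A concave pairwise fusion approach to subgroup analysis. *Journal of the American Statistical Association* **112,** 410–423.

Ma, S., Huang, J., Zhang, Z., and Liu, M. (2020). Exploration of heterogeneous treatment effects via concave fusion. *International Journal of Biostatistics* **16**. arXiv:1607.03717.

Madrid Padilla, O. H., Sharpnack, J., Chen, Y., and Witten, D. M. (2020). Adaptive nonparametric regression with the K-nearest neighbour fused lasso. *Biometrika* **107,** 293–310.

Rosen, S. and Xu, J. (2026). Affinity graph connectivity in convex clustering. arXiv:2605.24673.

Sharpnack, J., Rinaldo, A., and Singh, A. (2012). Sparsistency of the edge lasso over graphs. In *International Conference on Artificial Intelligence and Statistics*.

Sinclair, A. (1992). Improved bounds for mixing rates of Markov chains and multicommodity flow. *Combinatorics, Probability and Computing* **1,** 351–370.

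von Luxburg, U., Radl, A., and Hein, M. (2014). Hitting and commute times in large random neighborhood graphs. *Journal of Machine Learning Research* **15,** 1751–1798.

Yoshida, T., Momoki, K., and Kawano, S. (2026). Structural grouping of extreme value models via graph fused lasso. arXiv:2602.15291.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Annals of Statistics* **38,** 894–942.
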